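\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The limit of label efficiency in two-sample testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A label-efficient two-sample test sees the features of $n$ data points and chooses a few whose labels it pays for. We determine how many labels this choice can save. Fix any feature distribution and any linear model for the posterior probability, of finite or infinite dimension, and let $H_p$ be the largest ratio of the $L^p$ norm to the $L^2$ norm in the model. We prove that every test with $m$ adaptively queried labels can be replaced by a test with $O(H_{2\log n}^2\,m)$ uniformly sampled labels that detects the same alternatives in the model. The bound is independent of the dimension and of the shape of the set of alternatives. When moments grow regularly and $m\le n^{1-\gamma}$ for a fixed $\gamma>0$, it is attained up to a constant by the bimodal query of Li, Dasarathy, Ramamurthy and Berisha. For Gaussian features, the largest saving is thus of order $\log n$ in linear models and $\log^k n$ in polynomial models of degree $k$. We also obtain polylogarithmic limits for probit, logistic and other single-index models. One of our tools, an inequality for decision trees, gives a short proof of a refinement of the Sherstov--Storozhenko--Wu bound on Fourier growth.
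\end{abstract}

\section{Introduction}
A two-sample test asks whether two groups of observations share a distribution. If we write each observation as a feature $S$ with a group label $Z\in\{0,1\}$, the question is whether $S$ and $Z$ are independent. \citet{li22} introduced a version of this problem in which features are cheap and labels are expensive. In their motivating example, the features are digital biomarkers and each label requires a brain scan. The statistician holds a pool of $n$ features and can afford $m$ labels.

Their proposal is the \emph{bimodal query}, which labels the points with the highest and the lowest posterior probability $P(Z=1\mid s)$. Its benefit is easy to describe. If the posterior at these points deviates from the class prior by $H$ times its typical deviation, then one queried label is worth about $H^2$ uniformly sampled labels.

Other query schemes have further ways to save labels when the alternative is unknown. They can inspect the whole pool and pick tuples of points that are informative only jointly. They can also let each label guide the next query. Savings can be very large: for unions of $d$ intervals, $O(1)$ queried labels do the work of order $\sqrt d$ uniform ones \citep{balcan}. This paper asks how many labels an arbitrary query scheme can save in a given model, and whether it can exceed the best saving of the bimodal query.

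\medskip\noindent\textbf{Contributions}\quad
We give a three-stage framework that converts a label-efficient test into a \emph{passive} test, that is, a test on uniformly sampled labels. In any linear model, the conversion increases the number of labels by a factor $O(H_{2\log n}^2)$, where $H_p$ is the $L^p$-to-$L^2$ norm ratio of the model (Theorem~\ref{thm:main}). Under a doubling condition on $H_p$, and for polynomially large pools, the bimodal query saves this same factor (Theorem~\ref{thm:bimodal}). Hence joint selection and adaptivity, against any set of alternatives and in any dimension, never save more than a constant times what the bimodal query saves against the most favorable single alternative. The conversion extends to nonlinear single-index models (Theorem~\ref{thm:index}). In these models every lower bound for passive testing becomes a lower bound for all query schemes.

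\medskip\noindent\textbf{Related literature}\quad
\citet{li22} show that a bimodal design minimizes the limit of the statistic of \citet{fr} among i.i.d.\ designs with a given class prior. \citet{li24} prove a similar asymptotic result for a sequential likelihood ratio statistic. These results concern one statistic and one fixed alternative. In active property testing, \citet{balcan} characterize the active and the passive label complexity by two separate testing dimensions, and they and \citet{alon} compare the two for specific classes. \citet{acd} bound the benefit of adaptive measurements in sparse estimation. We know of no earlier comparison that holds for every set of alternatives in a model.

Our proofs borrow three ideas. The first is the second-moment method of minimax testing \citep{ingster}. The second is the density-restoring partition of \citet{gpw}, a relative of presampling in cryptography \citep{unruh}. The third is reverse hypercontractivity \citep{borell82,mos}, which \citet{lvv} applied to converses in hypothesis testing. Our inequality for decision trees is in the line of \citet{os} and \citet{ss}, and it implies the bound conjectured by \citet{tal} and proved by \citet{ssw}.

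\section{Problem Statement}
The features take values in an arbitrary probability space with distribution $\mu$. We fix the class prior $u=P(Z=1)\in(0,1)$ and write $v=1-u$ and $u_0=\min(u,v)$. A posterior is a measurable function $\eta$ with values in $[0,1]$ and $\int\eta\,d\mu=u$. We define its \emph{signal} $\theta$ and the standardized label $\xi$ by
\[
\theta=\frac{\eta-u}{\sqrt{uv}},\qquad \xi=\frac{Z-u}{\sqrt{uv}} .
\]
The law $P_\theta$ of $(S,Z)$ has density $1+\theta(S)\xi$ with respect to the null law $P_0$. Every signal lies in the space $L^2_0(\mu)$ of square-integrable functions with mean zero, and $\|\theta\|_2\le1$. The number $\|\theta\|_2^2$ is the divergence that governs the limit of the Friedman--Rafsky statistic \citep{hp}.

Let $(S_i,Z_i)_{i=1}^n$ be i.i.d., with $n\ge3$, and let $1\le m\le n$. An \emph{$(n,m)$-test} sees all the features, queries at most $m$ labels one at a time, and then accepts or rejects. Each query may depend on the whole pool, the earlier labels and a random seed. The test \emph{detects} a set $\cF$ of signals if it rejects with probability at most $1/3$ under $P_0$ and at least $2/3$ under $P_\theta$ for every $\theta\in\cF$.

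The \emph{passive label complexity} $N(\cF)$ is the least number of i.i.d.\ labeled points with which some test has power at least $2/3$ on $\cF$ and Type~I error at most $1/3$ under every law that makes $S$ and $Z$ independent. Both kinds of test may be designed with knowledge of $\mu$, $u$ and $\cF$, so the comparison isolates the value of choosing which labels to query. Other fixed error levels are obtained by repetition.

A \emph{linear model} is a nonzero closed subspace $V$ of $L^2_0(\mu)$. For $p\ge2$ we put
\[
H_p=H_p(V)=\sup\{\|h\|_p:\ h\in V,\ \|h\|_2=1\}.
\]
Posteriors are bounded, while functions in $V$ need not be. We therefore let $\cM_n(V)$ be the set of signals within $L^2$ distance $n^{-3}$ of $V$, which allows far tails to be truncated. Our object of study is the \emph{largest label saving}
\[
G(V;n,m)=\sup\Big\{\frac{N(\cF)}{m}:\ \cF\subseteq\cM_n(V)\text{ is detected by an $(n,m)$-test}\Big\}.
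\]
Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $u$. A \emph{prior} $\pi$ is a finitely supported distribution on signals, and $\E_\pi$ averages over independent $\theta,\theta'\sim\pi$.

\section{A framework for converting a label-efficient test to a passive test}
Let $\cF$ be the set of signals in the model that a given $(n,m)$-test detects. Algorithm~\ref{alg} builds a passive test for $\cF$. It uses the constant $\sigma=\sqrt{u_0}/4$ and the likelihood ratios of the weakened signals $\sigma\theta$,
\[
L_{\sigma\theta}=\prod_{i=1}^N\big(1+\sigma\theta(S_i)\xi_i\big)\in L^2(P_0^N).
\]
The first stage finds a statistic $f$ that has a small second moment under $P_0$ and mean at least one under every weakened signal. That mean might come from rare events, so $f$ alone is not yet a test. The second stage collects labels by uniform sampling. The third stage smooths $f^2$, which makes it large with high probability under the alternatives, and calibrates the result on mismatched features and labels.

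\begin{algorithm}[ht]
\caption{A three-stage passive test}\label{alg}
\textbf{input} $\mu$, $u$, $\cF$, a block size $N$\\
\textbf{output} Reject or accept the null hypothesis\\[2pt]
\textbf{First stage: least-norm statistic}\\
Let $f_0$ be the element of least norm in the closed convex hull of $\{L_{\sigma\theta}:\theta\in\cF\}$; put $f=f_0/\|f_0\|_2^2$.\\[2pt]
\textbf{Second stage: passive query}\\
Draw three blocks of $N$ i.i.d.\ labeled points.\\[2pt]
\textbf{Third stage: smoothing and calibration}\\
For a block $Y$, form $Y'$ by independently keeping each labeled point with probability $\sigma$ and otherwise redrawing it from $P_0$; put $\Psi(Y)=\E[f(Y')^2\mid Y]$.\\
Let $\Psi_1$ be the value of $\Psi$ on block 1; exchange the labels of blocks 2 and 3, and let $\Psi_2,\Psi_3$ be the values on the resulting blocks.\\
\textbf{If} $\Psi_1>\max(\Psi_2,\Psi_3)$ \textbf{then} reject \textbf{else} accept.
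\end{algorithm}

\section{Theoretical analysis of the three-stage framework}
Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds on the label saving. Sections~\ref{sec:power} and~\ref{sec:moment} present the results behind the upper bound, and Section~\ref{sec:ext} treats nonlinear models. All proofs are in the appendices.

\subsection{An upper bound on the label saving}\label{sec:upper}
\begin{theorem}\label{thm:main}
For every feature distribution $\mu$, every linear model $V$, and all $n$ and $m$,
\[
G(V;n,m)\le C\min\Big\{H_{2\log n}^2,\ \inf_{p>2}\ p\,(n/m)^{2/p}H_p^2\Big\}.
\]
\end{theorem}
The passive test that achieves the bound is Algorithm~\ref{alg}. The first term is suited to large pools. The second is suited to heavy tails and to pools that are not much larger than the label budget. Neither involves the dimension of $V$ or the structure of $\cF$. The proof is in Appendix~\ref{app:main}.

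\subsection{The bimodal query attains the bound}\label{sec:lower}
Given a posterior $\eta$, the \emph{bimodal test} queries the $\lfloor m/2\rfloor$ points with the largest $\eta$ and the $\lfloor m/2\rfloor$ points with the smallest $\eta$. It rejects if the label frequency in the first group exceeds that in the second by at least $5/\sqrt m$. As in the optimality theorem of \citet{li22}, the query uses the true posterior.

\begin{theorem}\label{thm:bimodal}
(a) Suppose that $H_{2p}\le AH_p$ for all $p\ge2$, and let $\gamma\in(0,1)$. There are $c,m_0>0$, depending only on $A,\gamma,u$, with the following property. If $m_0\le m\le n^{1-\gamma}$, then the bimodal test detects a signal $\theta\in\cM_n(V)$ with $N(\{\theta\})\ge cH_{2\log n}^2m$. Consequently
\[
cH_{2\log n}^2\le G(V;n,m)\le CH_{2\log n}^2 .
\]
(b) For $p>2$ and $m_0(u)\le m\le n/8$, there are a feature distribution and a model with $H_p\le2$ in which the bimodal test saves a factor of at least $c(n/m)^{2/p}$.
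\end{theorem}
Part (a) determines the largest saving of each model that satisfies the doubling condition. Part (b) shows that the second term of Theorem~\ref{thm:main} has the right order for each fixed $p$. See Appendix~\ref{app:bimodal}.

\subsection{Type I error and power of the three-stage framework}\label{sec:power}
A prior with a small second moment is the usual certificate that passive testing is impossible. We need the converse.

\begin{theorem}\label{thm:power}
Algorithm~\ref{alg} has Type~I error at most $1/3$ whenever $S$ and $Z$ are independent. Suppose that $s\ge1$, that $\Pi$ is an orthogonal projection of $L^2_0(\mu)$, and that
\[
\E_\pi\exp\big(s\,|\ip{\Pi\theta}{\Pi\theta'}|\big)\ge144\quad\text{for every prior $\pi$ on $\cF$.}
\]
Then the algorithm with $N=\lceil2s/\sigma^2\rceil$ has power at least $2/3$ on $\cF$. In particular $N(\cF)\le Cs$.
\end{theorem}
The proof, in Appendix~\ref{app:power}, rests on a reverse hypercontractive inequality for the smoothing step.

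\subsection{The second moment of an arbitrary query scheme}\label{sec:moment}
For $m$ passive labels, the likelihood ratio of a prior has second moment $\E_\pi(1+\ip{\theta}{\theta'})^m$. We show that an expression of the same form controls every query scheme. Let $L^2_0(\mu)=V_1\oplus\dots\oplus V_\ell$ be an orthogonal decomposition, and let $\theta_k$ be the component of $\theta$ in $V_k$. Choose $p_k\ge2$ with $H_{p_k}(V_k)<\infty$, and put
\begin{equation}\label{eq:kernel}
\omega_k=2^k(3n)^{8/p_k}H_{p_k}(V_k)^2,\qquad K(\theta,\theta')=\sum_{k=1}^\ell\omega_k\ip{\theta_k}{\theta'_k}.
\end{equation}

\begin{theorem}\label{thm:moment}
If an $(n,m)$-test rejects with probability $\alpha$ under $P_0$, then its average power under any prior $\pi$ is at most
\[
\tfrac14+\Big(\alpha\,\E_\pi\big(1+K(\theta,\theta')\big)^{16m}\Big)^{1/2}.
\]
\end{theorem}
The difficulty is that the test sees the whole pool, so its early choices can carry information about the features it will query later. We reveal a point, together with its label, as soon as too much is known about it. This at most doubles the expected number of labels, and it keeps the unrevealed features spread out. The details are in Appendix~\ref{app:moment}.

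The second term of Theorem~\ref{thm:main} comes from the following inequality, proved in Appendix~\ref{app:tree}. We write $\zeta^U=\prod_{i\in U}\zeta_i$.

\begin{theorem}\label{thm:tree}
Let a decision tree read the set $Q$ of coordinates of a uniform $\zeta\in\{-1,1\}^n$, and put $q_U=P(U\subseteq Q)$. For all $\kappa\in(0,1)$ and all real coefficients $(F_U)$,
\[
\E\Big(\sum_{U\subseteq Q}F_U\zeta^U\Big)^2\le F_\emptyset^2+\sum_{U\ne\emptyset}(5/\kappa)^{|U|-1}q_U^{1-\kappa}F_U^2 .
\]
\end{theorem}

\begin{remark}
Let $g:\{-1,1\}^n\to[-1,1]$ be computed by a tree of depth $m\le n$, and let $1\le j\le m$. Take $F_U=\operatorname{sign}\hat g(U)$ for $|U|=j$ and $F_U=0$ otherwise, and take $\kappa=1/\log(e^2n/m)$. Then $\sum_{|U|=j}|\hat g(U)|=\E[g\sum_{U\subseteq Q}F_U\zeta^U]$. H\"older's inequality gives $\sum_{|U|=j}q_U^{1-\kappa}\le\binom mj^{1-\kappa}\binom nj^\kappa\le e^j\binom mj$. Hence
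\[
\sum_{|U|=j}|\hat g(U)|\le e^{j/2}\sqrt{\binom mj\big(5\log(e^2n/m)\big)^{j-1}} .
\]
This is Theorem 1.8 of \citet{ssw}, with $1+\log n$ improved to $\log(e^2n/m)$.
\end{remark}

\subsection{Extensibility to nonlinear posterior models}\label{sec:ext}
Using many components in \eqref{eq:kernel}, we can also treat models that are not close to any space with small $H_p$.

\begin{theorem}\label{thm:index}
Let $\mu=\mathcal N(0,I_d)$, with $d$ arbitrary, and let $\cF$ be detected by an $(n,m)$-test.
\begin{itemize}
\item[(a)] Suppose that all posteriors in $\cF$ have the form $\psi(\ip ws)$, for unit vectors $w$ and one measurable link $\psi$. Let $k_*\ge1$ be the least positive degree in the Hermite expansion of $\psi$. Then $N(\cF)\le C_\psi\,m\log^{k_*}n$, where $C_\psi$ depends only on $\psi$.
\item[(b)] If all posteriors in $\cF$ are probit functions $\Phi(\ip\beta s+\beta_0)$ or indicators of halfspaces, then $N(\cF)\le Cm\log n$.
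\item[(c)] If all posteriors in $\cF$ are logistic functions of $\ip\beta s+\beta_0$, then $N(\cF)\le Cm\log^2n$.
\end{itemize}
\end{theorem}
In (b) and (c) the coefficient vectors may have any norms and may range over any set. The intercepts are determined by $u$. The proof is in Appendix~\ref{app:index}.

\section{Examples}
The two-sided estimates below hold for $m_0\le m\le n^{1-\gamma}$. The upper bounds hold for all $n$ and $m$.

\medskip\noindent\textbf{Linear posteriors}\quad
Let $V$ consist of the centered linear functions. For sub-Gaussian features, meaning $H_p=O(\sqrt p)$, we get $G=O(\min\{\log n,\log^2(en/m)\})$, and Gaussian features have $G\asymp\log n$. For log-concave features $H_p=O(p)$ \citep{borell74}, so $G=O(\log^2n)$, and independent Laplace features have $G\asymp\log^2n$. The upper bounds apply under any constraint on the coefficients, such as sparsity, monotonicity or low rank.

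\medskip\noindent\textbf{Polynomial posteriors}\quad
For Gaussian features, every polynomial $h$ of degree at most $k$ satisfies
\begin{equation}\label{eq:nelson}
\|h\|_p\le(p-1)^{k/2}\|h\|_2\qquad(p\ge2)
\end{equation}
\citep[Theorem 5.10]{janson}. The Hermite polynomial of degree $k$ attains the order $p^{k/2}$. Hence the centered polynomials of degree at most $k$ have $G\asymp_k\log^kn$ in every dimension.

\medskip\noindent\textbf{Dependence on the dimension}\quad
\citet{li22} observed in simulations that the power of their test changed little with $d$. For a fixed feature distribution and an unknown direction, no query scheme has this property. Let $\cF$ contain all probit signals with $|\beta|=b$, and put $r^2=b^2/(1+b^2)$. Two such signals whose directions have inner product $\rho$ satisfy $|\ip\theta{\theta'}|\le r^2|\rho|$ (Appendix~\ref{app:index}). For uniformly random directions, the second moment with $N$ labels is therefore at most $\E e^{Nr^2|\rho|}$, which is close to one unless $N\ge c\sqrt d/r^2$. By Theorem~\ref{thm:index}(b), every query scheme needs $m\ge c\sqrt d/(r^2\log n)$.

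\section{Conclusion}
In a linear model with regular moments and a polynomially large pool, the largest label saving of any query scheme has the same order as the largest saving of the bimodal query. For light-tailed features and posteriors of bounded degree, this saving is polylogarithmic in the pool size. Our comparison is statistical: the passive test uses $\mu$ to obtain its power, and it need not be efficient to compute. We leave open whether the factor $p$ in Theorem~\ref{thm:main} and the second logarithm in Theorem~\ref{thm:index}(c) can be removed.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Theorems~\ref{thm:power}, \ref{thm:moment} and~\ref{thm:tree}, whose proofs do not depend on this appendix. Let an $(n,m)$-test detect $\cF$. For an absolute constant $k_0$, a majority vote over $k_0$ independent runs has Type~I error at most $\alpha_0=1/2000$ under $P_0$ and power at least $3/4$ on $\cF$. This amplified test is an $(n',m')$-test with $n'=k_0n$ and $m'=k_0m$.

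\begin{lemma}\label{lem:criterion}
Let $\cF$ be detected by an $(n,m)$-test, and define $\omega_k$ by \eqref{eq:kernel} with $n'$ in place of $n$. Suppose that, for an orthogonal projection $\Pi$, a number $\Lambda\ge1$ and all $\theta,\theta'\in\cF$,
\[
\log\Big(1+\sum_k\omega_k|\ip{\theta_k}{\theta_k'}|\Big)\le\Lambda|\ip{\Pi\theta}{\Pi\theta'}|+\frac1{16m'} .
\]
Then $N(\cF)\le C\Lambda m$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:moment}, every prior on $\cF$ has $\E_\pi(1+K)^{16m'}\ge1/(4\alpha_0)=500$. Hence $\E_\pi\exp(16m'\Lambda|\ip{\Pi\theta}{\Pi\theta'}|)\ge500/e>144$, and Theorem~\ref{thm:power} applies.
\end{proof}

With the single component $V_1=L^2_0(\mu)$ and $p_1=2$, the lemma gives $N(\cF)\le Cn^4m$. We may therefore assume that $n$ exceeds any absolute constant.

\medskip\noindent\textbf{The first bound.}
Let $\cF\subseteq\cM_n(V)$, and let $\Pi$ project onto $V$. Take $V_1=V$ with $p_1=2\log n$, and $V_2=V^\perp$ with $p_2=2$ (omit $V_2$ if it is zero). Then $\omega_1\le CH_{2\log n}^2$. Also $\omega_2|\ip{\theta_2}{\theta_2'}|\le4(3n')^4n^{-6}\le1/(16m')$ for large $n$. Lemma~\ref{lem:criterion} applies with $\Lambda=\omega_1$.

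\medskip\noindent\textbf{The second bound.}
Fix $p>2$ and put $\kappa=2/p$. Let $g$ be the indicator that the amplified test rejects. For $h\in L^2_0(\mu)$ define
\[
\varphi(h)=\E_0\Big[g\prod_{i=1}^{n'}\big(1+h(S_i)\xi_i\big)\Big].
\]
For $\theta\in\cF$ this is the power, so $\varphi(\theta)\ge3/4$. In $L^1(P_0)$ we have $\|1+\theta\xi\|_1=1$ and $\|(\Pi\theta-\theta)\xi\|_1\le n^{-3}$. Expanding the product gives $|\varphi(\Pi\theta)-\varphi(\theta)|\le(1+n^{-3})^{n'}-1\le1/4$. Thus $\varphi(\Pi\theta)\ge1/2$.

By exchanging the classes we may assume $u\le1/2$. Generate the null labels as $Z_i=B_i\one\{\zeta_i=1\}$, with independent fair signs $\zeta_i$ and Bernoulli$(2u)$ variables $B_i$. Then $\xi_i=\sqrt{v/u}\;\E[\zeta_i\mid Z_i]$, so $\xi_i$ may be replaced by $\sqrt{v/u}\,\zeta_i$ in $\varphi$. Given the features, the $B_i$ and the seed, the test is a decision tree in $\zeta$ of depth at most $m'$. Let $Q$ and $q_U$ refer to this tree.

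For a prior $\pi$ on $\cF$, put $M_j(s_1,\dots,s_j)=\E_\pi\prod_{i\le j}(\Pi\theta)(s_i)$. Unqueried signs average to zero, so
\[
\frac12\le\E_\pi\varphi(\Pi\theta)=\E\Big[g\sum_{U\subseteq Q}(v/u)^{|U|/2}M_{|U|}(S_U)\,\zeta^U\Big].
\]
The Cauchy--Schwarz inequality and Theorem~\ref{thm:tree} give
\[
\frac1{4\alpha_0}\le\sum_{j=0}^{m'}\Big(\frac{5v}{\kappa u}\Big)^j\,\E\sum_{|U|=j}q_U^{1-\kappa}M_j(S_U)^2 .
\]
Since $\sum_{|U|=j}q_U\le\binom{m'}j$, H\"older's inequality bounds the last expectation by
\[
\binom{m'}j^{1-\kappa}\binom{n'}j^{\kappa}\|M_j\|_p^2\le\binom{m'}j\Big(\frac{en}m\Big)^{\kappa j}\|M_j\|_p^2 .
\]
The function $M_j$ belongs to $V$ in each variable. Applying the definition of $H_p$ to one variable at a time, with Minkowski's integral inequality, gives $\|M_j\|_p\le H_p^j\|M_j\|_2$. Moreover $\|M_j\|_2^2=\E_\pi\ip{\Pi\theta}{\Pi\theta'}^j$. With $\Gamma=\frac{5v}{\kappa u}(en/m)^\kappa H_p^2$ we obtain
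\[
500\le\E_\pi\big(1+\Gamma\ip{\Pi\theta}{\Pi\theta'}\big)^{m'}\le\E_\pi\exp\big(m'\Gamma|\ip{\Pi\theta}{\Pi\theta'}|\big).
\]
Theorem~\ref{thm:power} now gives $N(\cF)\le Cm'\Gamma$, which is the second bound.\qed

\section{Proof of Theorem~\ref{thm:bimodal}}\label{app:bimodal}
We start with two observations. First, given the pool, the difference of the two label frequencies has variance at most $2/m$. By Chebyshev's inequality, the bimodal test has Type~I error at most $2/25$. It has power at least $2/3$ if, with probability at least $0.9$, the mean posteriors of the two groups differ by at least $10/\sqrt m$.

Second, a passive test for $\{\theta\}$ requires total variation distance at least $1/3$ between $P_\theta^N$ and $P_0^N$. Their $\chi^2$ divergence $(1+\|\theta\|_2^2)^N-1$ must then be at least $4/9$. Hence
\begin{equation}\label{eq:single}
N(\{\theta\})\ge c/\|\theta\|_2^2 .
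\end{equation}

\noindent\textbf{Part (a).}
We take $m_0$, and hence $n$, large. Put $p=\gamma\log n/(4\log(2A))\ge2$ and $q=20\log n$. Repeated doubling gives $H_{2\log n}\le H_q\le DH_p$ with $D=D(A,\gamma)$. Choose $h\in V$ with $\|h\|_2=1$ and $\|h\|_p\ge H_p/2$. The Paley--Zygmund inequality for $|h|^p$ gives
\[
\mu(|h|\ge H_p/4)\ge(1-2^{-p})^2\big(\|h\|_p/\|h\|_{2p}\big)^{2p}\ge\tfrac12(2A)^{-2p}=\tfrac12n^{-\gamma/2}.
\]
After changing the sign of $h$ if necessary, $\mu(h\ge H_p/4)\ge n^{-\gamma/2}/4\ge2m/n$.

Put $\epsilon=80/(H_p\sqrt m)$, $\bar h=\epsilon h\one\{|\epsilon h|\le u_0/2\}$ and $\eta=u+\bar h-\int\bar h\,d\mu$. This is a posterior. For large $m_0$ we have $2\epsilon\|h\|_q/u_0\le1/e$. Markov's inequality for the $q$th moment then gives
\[
\mu(|\epsilon h|>u_0/2)\le n^{-20},\qquad\|\epsilon h-\bar h\|_2\le(u_0/2)\,n^{-10}.
\]
So the signal $\theta$ of $\eta$ lies in $\cM_n(V)$, and $\|\theta\|_2^2\le\epsilon^2/(uv)$.

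With probability at least $0.9$, three events occur together: no pool point is truncated, at least $m$ pool points have $h\ge H_p/4$, and the pool average of $h$ is at most $1/8\le H_p/8$. The average of $h$ over the lower group is at most the pool average. Hence the mean posteriors of the groups differ by at least $\epsilon H_p/8=10/\sqrt m$, and the bimodal test detects $\theta$. By \eqref{eq:single}, $N(\{\theta\})\ge cH_p^2m\ge cD^{-2}H_{2\log n}^2m$. The upper bound on $G$ is Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Part (b).}
Put $\tau=4m/n$. Let the feature be symmetric, with absolute value $\tau^{-1/p}$ with probability $\tau$ and absolute value $1$ otherwise. Let $V$ be spanned by $h(s)=s$. Then $1\le\|h\|_2^2\le2$ and $\|h\|_p^p\le2$, so $H_p\le2$. For large $m_0$, the function $\eta=u+5\tau^{1/p}h/\sqrt m$ is a posterior, and with probability at least $0.9$ each of the values $\pm\tau^{-1/p}$ occurs at least $m$ times in the pool. The mean posteriors of the groups then differ by $10/\sqrt m$. By \eqref{eq:single}, $N(\{\theta\})\ge c\,m\,\tau^{-2/p}$.\qed

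\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
\textbf{Type I error.}
If $S$ and $Z$ are independent, then $\Psi_1,\Psi_2,\Psi_3$ are i.i.d. The first is the strict maximum with probability at most $1/3$.

\medskip\noindent\textbf{The least-norm statistic.}
Fix a prior on $\cF$, and write $X=\ip{\Pi\theta}{\Pi\theta'}\in[-1,1]$. For each $j\ge0$,
\[
0\le\E_\pi X^j=\|\E_\pi(\Pi\theta)^{\otimes j}\|_2^2\le\|\E_\pi\theta^{\otimes j}\|_2^2=\E_\pi\ip\theta{\theta'}^j .
\]
Since $\log(1+x)\ge x/2$ on $[0,1]$, we have $e^{s|X|}\le(1+\sigma^2X)^N+(1-\sigma^2X)^N$. Therefore
\[
144\le2\,\E_\pi\big(1+\sigma^2\ip\theta{\theta'}\big)^N=2\,\|\E_\pi L_{\sigma\theta}\|_2^2 .
\]
It follows that $\|f_0\|_2^2\ge72$. The element of least norm satisfies $\ip{f_0}{L_{\sigma\theta}}\ge\|f_0\|_2^2$ for all $\theta\in\cF$. Hence
\begin{equation}\label{eq:f}
\E_{\sigma\theta}f\ge1\quad(\theta\in\cF),\qquad\E_0\Psi=\E_0f^2\le1/72 .
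\end{equation}

\noindent\textbf{Reverse hypercontractivity.}
Let $Y\sim P_\theta^N$, so that $Y'\sim P_{\sigma\theta}^N$. We claim that all nonnegative functions $a$ and $h$ satisfy
\begin{equation}\label{eq:reverse}
\E[a(Y)h(Y')]\ge\big(\E\sqrt{a(Y)}\big)^2\big(\E\sqrt{h(Y')}\big)^2 .
\end{equation}
First let $N=1$. By monotone convergence and scaling, we may assume that $a$ and $h$ are bounded and $\E_0h=1$. Put $w=\sqrt h-1\ge-1$, so that $\E_0w=-\E_0w^2/2$. The function $\tilde h=\E[h(Y')\mid Y]=1+\sigma(2w+w^2)$ is at least $1+2\sigma w\ge1/2$. Hence $1/\tilde h\le1-2\sigma w+8\sigma^2w^2$. Since $P_\theta\le P_0/u_0$ and $8\sigma^2=u_0/2$,
\[
\E_\theta[1/\tilde h]\le\exp\big(-2\sigma\E_\theta w+\tfrac12\E_0w^2\big).
\]
On the other hand,
\[
\big(\E\sqrt{h(Y')}\big)^2=\big(1+\sigma\E_\theta w-\tfrac{1-\sigma}2\E_0w^2\big)^2\le\exp\big(2\sigma\E_\theta w-(1-\sigma)\E_0w^2\big).
\]
The product of these two quantities is at most one. Together with the Cauchy--Schwarz inequality $(\E_\theta\sqrt a)^2\le\E_\theta[a\tilde h]\,\E_\theta[1/\tilde h]$, this proves \eqref{eq:reverse} for $N=1$.

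For general $N$, apply this case to the last coordinate. Then apply the induction hypothesis to $(\E_N\sqrt a)^2$ and $(\E_N\sqrt h)^2$, where $\E_N$ integrates out the last coordinate of $Y$ or of $Y'$ respectively.

\medskip\noindent\textbf{Power.}
Let $\theta\in\cF$. Take $a=\one\{\Psi\le1/6\}$ and $h=f^2$ in \eqref{eq:reverse}. With $x=P_\theta(\Psi_1\le1/6)$, we get $x/6\ge\E[a\Psi]\ge x^2(\E_{\sigma\theta}|f|)^2\ge x^2$. So $x\le1/6$. Each of the two blocks with exchanged labels has law $P_0^N$. By \eqref{eq:f} and Markov's inequality, each of $\Psi_2$ and $\Psi_3$ exceeds $1/6$ with probability at most $1/12$. The Type~II error is thus at most $1/3$.\qed

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}
Put $R=(3n)^4$. For kernels on the support of $\pi$, we write $J\preceq J'$ if $J'-J$ is positive semidefinite. Products and powers of kernels are entrywise. By the Schur product theorem, multiplication by a positive semidefinite kernel preserves this order.

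\begin{lemma}\label{lem:tensor}
Let $X_1,\dots,X_j$ be random features such that, for each $i$, any $i$ of them have a joint density of at most $R^i$ with respect to $\mu^i$. Then $\E\prod_{i=1}^j\theta(X_i)\theta'(X_i)\preceq K(\theta,\theta')^j$.
\end{lemma}
\begin{proof}
First let $F$ be a finite sum of products in $V_{k_1}\otimes\dots\otimes V_{k_j}$. Put $\kappa_i=2/p_{k_i}$, and order the coordinates so that $\kappa_1\ge\dots\ge\kappa_j\ge\kappa_{j+1}:=0$. Let $D_i\le R^i$ be the density of the first $i$ coordinates, with $D_0=1$. Let $r_i=D_i/D_{i-1}$ be the conditional density of the $i$th coordinate, with $r_i=1$ where $D_{i-1}=0$. Almost everywhere on $\{D_j>0\}$,
\[
\prod_ir_i^{\kappa_i}=\prod_iD_i^{\kappa_i-\kappa_{i+1}}\le R^{\sum_ii(\kappa_i-\kappa_{i+1})}=R^{\sum_i\kappa_i}.
\]
Hence $\E F(X_1,\dots,X_j)^2\le R^{\sum_i\kappa_i}\int F^2\prod_ir_i^{1-\kappa_i}\,d\mu^j$.

With all other variables fixed, H\"older's inequality and the definition of $H_p$ give
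\[
\int F^2r_i^{1-\kappa_i}\,d\mu(x_i)\le\Big(\int|F|^{p_{k_i}}d\mu(x_i)\Big)^{\kappa_i}\le H_{p_{k_i}}(V_{k_i})^2\int F^2\,d\mu(x_i).
\]
The factor $r_i$ depends only on $x_1,\dots,x_i$. We can therefore remove the factors in the order $i=j,\dots,1$, and we obtain $\E F^2\le\|F\|_2^2\prod_i2^{-k_i}\omega_{k_i}$.

Now let $F=\sum_\theta c_\theta\theta^{\otimes j}$ with real $c_\theta$, and let $F_{\mathbf k}$ be its component in $V_{k_1}\otimes\dots\otimes V_{k_j}$. The Cauchy--Schwarz inequality gives $F^2\le\sum_{\mathbf k}2^{k_1+\dots+k_j}F_{\mathbf k}^2$. Therefore
\[
\E F^2\le\sum_{\mathbf k}\|F_{\mathbf k}\|_2^2\prod_i\omega_{k_i}=\sum_{\theta,\theta'}c_\theta c_{\theta'}K(\theta,\theta')^j.\qedhere
\]
\end{proof}

\noindent\textbf{Reduction to finitely many cells.}
The claimed bound is concave in $\alpha$, so it suffices to treat deterministic tests. We may assume that the test makes exactly $m$ queries. Such a test is a measurable map from pools to a finite set of decision trees. Measurable sets of pools can be approximated in $\mu^n$-measure by finite unions of rectangles, and the pool has law $\mu^n$ under every signal. By a limiting argument, we may therefore assume that the test uses $S_i$ only through its cell $c_i$ in a finite partition of the feature space into sets of positive measure. We also write $\mu$ for the product measure on vectors of cells.

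\medskip\noindent\textbf{A procedure that opens extra points.}
To \emph{open} a point is to reveal its feature and its label. We follow the test for $m$ rounds. The \emph{history} consists of the opened data and the announcements described below. After round $t$ it determines the set $A_t$ of opened points, which contains the first $t$ queries, and a set $\Omega_t$ of cell vectors for the unopened points. We maintain two properties under every $P_\theta$, including $P_0$.
\begin{itemize}
\item[(i)] Given the history, the unopened features have the product law conditioned on their cells lying in $\Omega_t$. Given these features as well, their labels are independent and follow the posterior.
\item[(ii)] Given the history, any $j$ unopened features have a joint density of at most $(en)^j$.
\end{itemize}
Initially $A_0=\emptyset$ and $\Omega_0$ contains all cell vectors. Round $t+1$ has three steps.

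\emph{Step 1.} Announce the index $i$ of the next query. If $i\notin A_t$, announce $c_i$ as well. Let $\Omega$ be the set of cell vectors on the complement of $A_t\cup\{i\}$ that remain possible.

\emph{Step 2.} Partition $\Omega$ greedily, as in \citet{gpw}. While the remainder $\Omega'$ is nonempty, choose an inclusion-maximal set $W$ of coordinates for which some value $y$ satisfies
\[
\mu(c_W=y\mid\Omega')\ge(en)^{|W|}\mu(c_W=y).
\]
Such a set exists, since the empty set satisfies the inequality. Remove the part $\Omega'\cap\{c_W=y\}$ and continue. Announce the part that contains the true cells.

\emph{Step 3.} With $W$ the set attached to this part, open the block $B=(\{i\}\setminus A_t)\cup W$. Let $\Omega_{t+1}$ be the projection of the part onto the points that remain unopened.

The announcements are functions of the earlier history and the unopened cells, and they fix the cells of $B$. This preserves (i). The maximality of $W$ gives (ii), because any set of remaining coordinates that violated (ii) could be added to $W$.

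\medskip\noindent\textbf{Few points are opened.}
We track $\Delta_t=\log(1/\mu(\Omega_t))\ge0$, which starts at zero. Announcing $i$ increases it in expectation by the conditional entropy of $i$, which is at most $\log n$. Announcing $c_i=y$ and deleting that coordinate changes it by $\log(\mu(c_i=y)/P(c_i=y))$, where $P$ is the current conditional law. The expectation of this change is minus a Kullback--Leibler divergence, so it is at most zero.

In Step 2, a part removed from the remainder $\Omega'$ gives $\mu(\Omega_{t+1})\ge(en)^{|W|}\mu(\Omega')$. The change is thus at most $\log(1/\mu(\Omega'\mid\Omega))-|W|\log(en)$. Let $1=z_1>z_2>\cdots$ be the successive values of $\mu(\Omega'\mid\Omega)$, ending at zero. The first term has expectation
\[
\sum_a(z_a-z_{a+1})\log(1/z_a)\le\int_0^1\log(1/z)\,dz=1 .
\]
Summing over the rounds gives $0\le\E\Delta_m\le(m-\E\sum|W|)\log(en)$. Hence $\E|A_m|\le2m$ under every signal.

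Call a round \emph{regular} if the realized size of its block had conditional probability at least $1/(16n^2)$ given the earlier history. By (i), this notion does not depend on the signal. Put $M=16m$. Let $\mathcal G_t$ be the event that the first $t$ rounds are regular and $|A_t|\le M$. There are at most $n+1$ possible block sizes, so Markov's inequality and a union bound give
\begin{equation}\label{eq:good}
P_\theta(\mathcal G_m^c)\le\frac18+\frac{m(n+1)}{16n^2}\le\frac14 .
\end{equation}

\noindent\textbf{A supermartingale.}
Put $w_t(\theta)=\pi(\theta)\prod_{i\in A_t}(1+\theta(S_i)\xi_i)$. On $\mathcal G_t$ define
\[
Y_t=\sum_{\theta,\theta'}w_t(\theta)w_t(\theta')\big(1+K(\theta,\theta')\big)^{M-|A_t|}\ge0,
\]
and put $Y_t=0$ elsewhere. We show that $(Y_t)$ is a supermartingale under $P_0$.

Condition on a history in $\mathcal G_t$ and on the size $b$ of the next block. Assume that this size is regular and that $|A_t|+b\le M$, since otherwise $Y_{t+1}=0$. List the features of the block in uniformly random order as $X_1,\dots,X_b$. By (ii) and a union bound over indices, any $j\ge1$ of them have a joint density of at most
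\[
16n^2\cdot n^j\cdot(en)^j\le R^j .
\]
By (i), their standardized labels $\xi'_1,\dots,\xi'_b$ are independent of each other and of the features, with mean zero and variance one. Lemma~\ref{lem:tensor} therefore gives
\[
\E\prod_{i=1}^b\big(1+\theta(X_i)\xi'_i\big)\big(1+\theta'(X_i)\xi'_i\big)=\sum_{j=0}^b\binom bj\E\prod_{i=1}^j\theta(X_i)\theta'(X_i)\preceq(1+K)^b .
\]
Multiply by $(1+K)^{M-|A_t|-b}$ and evaluate the quadratic form at $w_t$. This shows that the conditional expectation of $Y_{t+1}$ is at most $Y_t$.

\medskip\noindent\textbf{Bounding the power.}
The decision to open a point depends only on the features and on labels opened earlier. Hence $L=\sum_\theta w_m(\theta)$ is the likelihood ratio of the mixture over $\pi$ against the null, on the $\sigma$-field generated by the pool and the final history. Both $\mathcal G_m$ and the rejection indicator $g$ are measurable in this $\sigma$-field. Since $(1+K)^r\succeq1$ for all integers $r\ge0$, we have $\one_{\mathcal G_m}L^2\le Y_m$. By \eqref{eq:good}, the average power is at most
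\[
\tfrac14+\E_0[g\one_{\mathcal G_m}L]\le\tfrac14+(\alpha\,\E_0Y_m)^{1/2}\le\tfrac14+(\alpha Y_0)^{1/2}.
\]
Finally, $Y_0=\E_\pi(1+K)^{16m}$.\qed

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
Put $a=1-\kappa$ and $\lambda=5/\kappa$.

\medskip\noindent\textbf{A two-point inequality.}
We claim that a nonnegative function $D$ of one fair sign $\zeta$ satisfies
\begin{equation}\label{eq:two}
\E\big[D^a(F_0+F_1\zeta)^2\big]\le(\E D)^a\,(F_0^2+\lambda F_1^2).
\end{equation}
This is clear for constant $D$. Otherwise scale so that $D=1+t\zeta$ with $0<|t|\le1$. Put $x=\E D^a<1$ and $y=\E[\zeta D^a]$. The left side equals
\[
x(F_0^2+F_1^2)+2yF_0F_1\le F_0^2+\Big(1+\frac{y^2}{1-x}\Big)F_1^2 .
\]
If $a<1/2$, then $x^2+y^2=\E D^{2a}\le1$, so $y^2\le2(1-x)$. If $a\ge1/2$, the binomial series gives $1-x\ge a(1-a)t^2/2\ge\kappa t^2/4$, while $|y|\le|y|/x=\tanh(a\operatorname{artanh}|t|)\le|t|$. In both cases $1+y^2/(1-x)\le5/\kappa$.

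\medskip\noindent\textbf{Induction on the depth.}
For a tree without queries, both sides of the theorem equal $F_\emptyset^2$. Otherwise let the root query $i$. Given $\zeta_i$, the sum in the theorem is the corresponding sum for a subtree, with coefficients $F_U+\zeta_iF_{U\cup\{i\}}$ for $U\not\ni i$. Put $D_U=P(U\subseteq Q\mid\zeta_i)$, so that $\E D_U=q_U=q_{U\cup\{i\}}$. By the induction hypothesis, the left side is at most
\[
\E\big(F_\emptyset+\zeta_iF_{\{i\}}\big)^2+\sum_{U\ne\emptyset,\ i\notin U}\lambda^{|U|-1}\,\E\Big[D_U^a\big(F_U+\zeta_iF_{U\cup\{i\}}\big)^2\Big].
\]
The first term equals $F_\emptyset^2+F_{\{i\}}^2$, and $q_{\{i\}}=1$. Applying \eqref{eq:two} to each of the other terms completes the induction.\qed

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}
We verify the hypothesis of Lemma~\ref{lem:criterion}. Put $T=4\log(3n')$ and $\ell=\lceil T\rceil$. For $k<\ell$, let $V_k$ be the span of the Hermite polynomials of total degree $k$, and take $p_k=2T/k$. By \eqref{eq:nelson}, $\omega_k\le2^ke^k(2T/k)^k$. Let $V_\ell$ contain all degrees at least $\ell$, and take $p_\ell=2$. Then $\omega_\ell=2^\ell e^T\le(2e)^\ell\le(4eT/\ell)^\ell$. Thus $\omega_k\le(4eT)^k/k!$ for every $k\le\ell$.

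Write a single-index signal as $\theta(s)=\sum_{k\ge1}a_kh_k(\ip ws)$, where $w$ is a unit vector and the $h_k$ are the orthonormal Hermite polynomials. Put $t_k^2=\sum_{i\ge k}a_i^2\le1$. For a second such signal, put $\rho=\ip w{w'}$. The parts of degree $k$ have inner product $a_ka_k'\rho^k$. Hence $|\ip{\theta_k}{\theta_k'}|\le t_kt_k'|\rho|^k$ for all $k\le\ell$, and
\begin{equation}\label{eq:J}
J:=\sum_{k=1}^\ell\omega_k|\ip{\theta_k}{\theta_k'}|\le\sum_{k=1}^\ell\frac{(4eT|\rho|)^k}{k!}\,t_kt_k' .
\end{equation}

\noindent\textbf{Part (a).}
The bound $N(\cF)\le Cn^4m$ from Appendix~\ref{app:main} handles bounded $n$, so assume $\ell>k_*$. The terms of $J$ with $k<k_*$ vanish. With $x=4eT|\rho|$, we get $J\le\sum_{k\ge k_*}x^k/k!$. If $x\le1$, then $J\le ex^{k_*}$. If $x>1$, then $\log(1+J)\le x\le x^{k_*}$. Let $\Pi$ project onto $V_{k_*}$, so that $|\ip{\Pi\theta}{\Pi\theta'}|=a_{k_*}^2|\rho|^{k_*}$. The lemma applies with $\Lambda=e(4eT)^{k_*}/a_{k_*}^2$.

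\medskip\noindent\textbf{Part (b).}
Put $w=\beta/|\beta|$ and $r=|\beta|/\sqrt{1+|\beta|^2}$. For a halfspace, let $w$ be its unit normal and put $r=1$. With a standard normal variable $X$, the posterior is
\[
\eta(s)=P\big(r\ip ws+\sqrt{1-r^2}\,X\ge-\Phi^{-1}(u)\big).
\]
By Mehler's formula, $a_k$ is $r^k$ times the corresponding coefficient of a halfspace of measure $u$. Hence $t_k\le r^k$ and $a_1=c_ur$, where $c_u=\Phi'(\Phi^{-1}(u))/\sqrt{uv}$. In particular $|\ip\theta{\theta'}|\le rr'|\rho|$. By \eqref{eq:J}, $\log(1+J)\le4eTrr'|\rho|$. The lemma applies with the projection onto $V_1$ and $\Lambda=4eT/c_u^2$.

\medskip\noindent\textbf{Part (c).}
Put $b=|\beta|$ and $r=\min(b,1)$. View $\eta$ as a function of the standard normal variable $\ip\beta S/b$. The logistic function has modulus at most one on the strip $|\operatorname{Im}z|\le\pi/2$, so Cauchy's estimate gives $|\eta^{(k)}|\le b^kk!$. The Hermite expansion gives $k!\,t_k^2\le\E(\eta^{(k)})^2/(uv)$. Together with $t_k\le1$, this yields $t_k^2\le r^{2k}k!/(uv)$.

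Next put $y=\E\eta^{(1)}$. Gaussian integration by parts gives $y=a_1\sqrt{uv}$. Since $\eta^{(1)}=b\eta(1-\eta)$, we also have $y=b(uv-\operatorname{Var}\eta)$. The Gaussian $L^1$ Poincar\'e inequality \citep{pisier} states that $\E|\eta-\E\eta|\le\sqrt{\pi/2}\,\E|\eta^{(1)}|$. Thus $\operatorname{Var}\eta\le2y$. It follows that $uv\le y(1/b+2)\le3y/r$, that is, $a_1\ge r\sqrt{uv}/3$.

With $x=4eTrr'|\rho|/(uv)$, the bound \eqref{eq:J} gives $1+J\le\sum_{k=0}^\ell x^k\le(1+x)^\ell$. Therefore $\log(1+J)\le\ell x\le CT^2|a_1a_1'\rho|$. The lemma applies with the projection onto $V_1$ and $\Lambda=CT^2$.\qed

\end{document}
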